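\documentclass[reqno,10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,stmaryrd,algorithm,algorithmic,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{nrem}[thm]{Notational Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\bE}{\mathbf E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\av}[1]{\llbracket #1\rrbracket}
\DeclareMathOperator{\Tr}{Tr}
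\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\erfc}{erfc}

\title{Weak Detection in the Spiked Wigner Model\\ with a Supercritical Null Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider testing one finite-rank spiked Gaussian Wigner model against another, when both may contain recoverable spikes and the spikes may depend on each other. A prior splits into a visible part, which can be partially recovered, and a hidden part, which cannot. Under a non-degeneracy condition we prove a dichotomy that holds at all signal strengths. If the visible parts differ, the models can be distinguished with exponentially small error. If they agree, the models are mutually contiguous, and we find the limit of the likelihood ratio. Its logarithm need not be Gaussian, and the optimal error can be strictly smaller than that of the test based on linear spectral statistics. Given an efficient Bayes-optimal estimator of the visible part, we attain the optimal error in polynomial time by counting weighted cycles.
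\end{abstract}

\section{Introduction}\label{sec:intro}

A basic question about a noisy low-rank matrix is whether it contains more structure than has already been found. We study this question in the spiked Wigner model
\begin{equation}\label{eq:model}
Y=\frac1{\sqrt N}ZZ^T+W,
\end{equation}
where $W$ is Gaussian noise and the rows of the $N\times n$ spike $Z$ are independent samples from a prior $\pi$. The signal-to-noise ratio (SNR) is absorbed in $\pi$. When $\pi$ has $K$ atoms, \eqref{eq:model} is a Gaussian block model with $K$ communities.

\textbf{Subcritical hypotheses:}
For a rank-one spike tested against pure noise, El Alaoui, Krzakala and Jordan \cite{EKJ} proved that the log likelihood ratio (log-LR) is asymptotically Gaussian up to the recovery threshold. Chung and Lee \cite{CL} attained the optimal error with a linear spectral statistic (LSS). Jung, Chung and Lee \cite{JCL} allowed spikes under both hypotheses. For $k_1$ against $k_2$ independent spikes, each with the same sufficiently small SNR $\lambda$, they showed that the least sum of the Type-I and Type-II errors tends to
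\begin{equation}\label{eq:JCL}
\erfc\Big(\frac{k_2-k_1}{4}\sqrt{-\log(1-\lambda)}\Big),
\end{equation}
and that an LSS attains it. In these results no spike can be recovered under either hypothesis.

\textbf{Main problem:}
Given two priors, possibly of different ranks, we test
\[
\boldsymbol H_1:\ \pi=\pi_1\qquad\text{against}\qquad\boldsymbol H_2:\ \pi=\pi_2 .
\]
In choosing a rank or a number of communities, the null hypothesis usually has recoverable spikes. The extra spike also usually depends on them, as when one of $K$ communities splits in two. At constant SNR the recoverable spikes cannot be estimated consistently, so they cannot simply be subtracted. We ask when the two hypotheses can be reliably distinguished, what the optimal error is otherwise, and how to attain it.

\textbf{Main contributions:}
We answer the first two questions for all priors that are regular in the sense of Definition \ref{def:regular}, with no smallness assumption on the SNR. The hypotheses are mutually contiguous exactly when the priors have the same \emph{visible part} (Theorem \ref{thm:main}). In that case the LR converges to a ratio of averages of correlated log-normal variables, with one term for each symmetry of the visible part. This gives a sharp threshold for detecting an extra spike (Theorem \ref{thm:threshold}).

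Two features of the subcritical theory fail in this setting. Already for two against three communities, the log-LR is not asymptotically Gaussian, and the optimal error is strictly below \eqref{eq:JCL} (Appendix \ref{app:ex}). The gain comes from the recoverable spikes, which indicate the rows on which the extra spike is likely to be large. We construct a test that uses this information. It is efficient and optimal whenever the visible part admits an efficient Bayes-optimal estimator in the sense of Definition \ref{def:field} (Theorem \ref{thm:test}).

\subsection{Model}

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, and $\|\cdot\|$ for the operator norm. The letter $w$ denotes an independent standard Gaussian vector.

\begin{defn}[Spiked Gaussian Wigner matrix]
A prior is a compactly supported probability measure $\pi$ on some $\R^n$, not depending on $N$. We denote by $\p_\pi$ the law of \eqref{eq:model}, where $Z$ has i.i.d.\ rows of law $\pi$, and $W$ is an independent symmetric matrix with independent entries $W_{ij}\sim\mathcal N(0,1+\delta_{ij})$, $i\le j$ (a GOE matrix).
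\end{defn}

The density of $\p_\pi$ with respect to the law of $W$ is
\[
\cL_\pi(Y)=\int e^{H_Y(Z)}\,\dd\pi^{\otimes N}(Z),\qquad H_Y(Z)=\frac{\langle Y,ZZ^T\rangle}{2\sqrt N}-\frac{|Z^TZ|^2}{4N}.
\]
For positive semidefinite $Q$ and $z^*\sim\pi$, define the potential
\[
\cF_\pi(Q)=\psi_\pi(Q)-\frac{|Q|^2}4,\qquad
\psi_\pi(Q)=\E\log\int e^{z^T(Qz^*+Q^{1/2}w)-z^TQz/2}\,\dd\pi(z).
\]
Lelarge and Miolane \cite[Section 2.8]{LM} proved that
\begin{equation}\label{eq:LM}
\frac1N\E_{\p_\pi}\log\cL_\pi\to F(\pi):=\max_{Q\succeq0}\cF_\pi(Q).
\end{equation}
(They omit the diagonal of $Y$, which changes the left side by $O(1/N)$.)

\begin{defn}[Visible and hidden parts]
Suppose that $\cF_\pi$ has a unique maximizer. Choose orthonormal coordinates $z=(x,u)\in\R^k\times\R^d$ in which it equals $q\oplus0$ with $q\succ0$. We allow $k=0$ and $d=0$. The law $\nu$ of $x$ is the visible part of $\pi$, and $u$ is the hidden part. With $h=qx+q^{1/2}w$, set
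\begin{equation}\label{eq:channel}
m(h)=\E[x\,|\,h],\qquad\Sigma(h)=\Cov(x\,|\,h),\qquad V(h)=\E[uu^T\,|\,h].
\end{equation}
Let $G$ be the group of orthogonal $k\times k$ matrices that preserve $\nu$.
\end{defn}

The visible part is defined up to a linear isometry. Rotating a prior does not change $\p_\pi$.

\begin{defn}[Regular prior]\label{def:regular}
A prior is regular if $\cF_\pi$ has a unique maximizer, $\|\E[V\otimes V]\|<1$, and $G$ is finite.
\end{defn}

The first condition implies $\|\E[V\otimes V]\|\le1$ (Lemma \ref{lem:structure}), so the second only excludes the critical case. The third is automatic if $k\le1$ or if $\pi$ has finite support, since the support of $\nu$ spans $\R^k$.

\subsection{Other related works}

Contiguity and LR limits against a null without structure are also studied in \cite{PWBM,BM,MSS}. For non-Gaussian noise see \cite{JCL2,CHL}. Constant-order corrections to \eqref{eq:LM} in rank one appear in \cite{EKJ17}. Tests for the number of communities under strong signals were given in \cite{BS,Lei}. Testing between two planted models was studied for low-degree polynomials in \cite{RSWY,SGSW}. In multi-index models, directions already learned are known to help in learning further ones \cite{Tro}. We know of no earlier limit law for the LR between two contiguous spiked models with general priors above the recovery threshold.

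\subsection{Organization of the paper}

Section \ref{sec:main} states the results. Sections \ref{sec:LR} and \ref{sec:CLT} reduce the LR limit and the optimality of our test to two central limit theorems, and Section \ref{sec:end} lists open questions. Appendix \ref{app:ex} treats examples. The remaining proofs are in Appendices \ref{app:LR} and \ref{app:CLT}.

\section{Main results}\label{sec:main}

\subsection{Hypothesis testing between two spiked Wigner models}

Write $\p_a=\p_{\pi_a}$, and let $\err^*_N$ be the least sum of the Type-I and Type-II errors over all tests. Suppose that $\pi_1$ and $\pi_2$ are regular with the same visible part $\nu$. By Lemma \ref{lem:structure} they have the same $q$. Let $V_1,V_2$ be their functions \eqref{eq:channel}. For $b=(a,g)\in\{1,2\}\times G$ put $V_b(h)=V_a(gh)$, and define
\begin{equation}\label{eq:Gamma}
T_{bc}=\E[V_b(h)\otimes V_c(h)],\qquad\Gamma_{bc}=-\frac12\log\det(I-T_{bc})=\sum_{\ell\ge1}\frac{\Tr T_{bc}^\ell}{2\ell}.
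\end{equation}
Here $\|T_{bc}\|<1$ by \eqref{eq:CS}. Let $(\cG_b)$ be a centered Gaussian vector with covariance $\Gamma$, and set
\begin{equation}\label{eq:Lambda}
\Lambda_a=\Lambda_a(\cG)=\frac1{|G|}\sum_{b\in\{a\}\times G}\exp\Big(\cG_b-\frac12\Gamma_{bb}\Big).
\end{equation}

\begin{thm}\label{thm:main}
Let $\pi_1$ and $\pi_2$ be regular priors.
\begin{itemize}
\item[(i)] If their visible parts are not related by a linear isometry, then $\err^*_N\le e^{-cN}$ for some $c>0$ and all large $N$.
\item[(ii)] Otherwise, choose coordinates in which both visible parts equal $\nu$. Then $\p_1$, $\p_2$ and $\p_\nu$ are mutually contiguous,
\[
\Big(\frac{\dd\p_1}{\dd\p_\nu},\frac{\dd\p_2}{\dd\p_\nu}\Big)\Rightarrow(\Lambda_1,\Lambda_2)\quad\text{under }\p_\nu,
\qquad\text{and}\qquad\err^*_N\to\E\min(\Lambda_1,\Lambda_2).
\]
\end{itemize}
\end{thm}

Part (i) is proved in Appendix \ref{app:FP} and part (ii) in Section \ref{sec:LR}. Le Cam's third lemma gives the following special case.

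\begin{cor}\label{cor:gauss}
In Theorem \ref{thm:main}(ii), suppose that $V_a(gh)=V_a(h)$ for all $g\in G$, as when $G$ is trivial. Let $\sigma^2=\Gamma_{11}+\Gamma_{22}-2\Gamma_{12}$. Then $\log(\dd\p_2/\dd\p_1)$ converges to $\mathcal N(-\sigma^2/2,\sigma^2)$ under $\boldsymbol H_1$ and to $\mathcal N(\sigma^2/2,\sigma^2)$ under $\boldsymbol H_2$. Moreover, $\err_N^*\to\erfc(\sigma/\sqrt8)$.
\end{cor}

For a single extra spike with $\E u^2=\sqrt\lambda$, this error is \eqref{eq:JCL} with $k_2-k_1=1$ and with $\lambda$ replaced by the effective SNR
\[
\lambda+\Var\big(\E[u^2\,|\,h]\big).
\]

\subsection{The threshold for extra spikes}

The regularity assumption holds in the whole range below the detection threshold.

\begin{thm}\label{thm:threshold}
Let $\nu$ be a regular prior with no hidden part. Let $(x,u)$ be bounded, with $x\sim\nu$, $\E[u\,|\,x]=0$ and $u\not\equiv0$, and define $V$ by \eqref{eq:channel}. Let $\pi^{(\lambda)}$ be the law of $(x,\lambda^{1/4}u)$, and put
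\[
\lambda_c=\sup\{\lambda:F(\pi^{(\lambda)})=F(\nu)\}.
\]
Then $0<\lambda_c\le\|\E[V\otimes V]\|^{-1}$. For $\lambda<\lambda_c$, the prior $\pi^{(\lambda)}$ is regular with visible part $\nu$, so Theorem \ref{thm:main}(ii) applies. For $\lambda>\lambda_c$, there is a test between $\nu$ and $\pi^{(\lambda)}$ with exponentially small error.
\end{thm}

The proof is in Appendix \ref{app:FP}.

\begin{rem}
The setting of \cite{JCL} with GOE noise is the case $k=0$, $V_a=\sqrt\lambda I_{k_a}$. There Corollary \ref{cor:gauss} gives \eqref{eq:JCL} for all $\lambda$ below the rank-one threshold. Indeed, ranks $0$ and $1$ are then mutually contiguous. Adding independent spikes to the data preserves contiguity, so all ranks are mutually contiguous. Hence the threshold of Theorem \ref{thm:threshold} at any rank is at least the rank-one threshold.
\end{rem}

\subsection{An efficient test based on weighted cycles}

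We work in the setting of Theorem \ref{thm:main}(ii), and count an evaluation of $m$ or $V_a$ as one operation.

\begin{defn}[Field estimator]\label{def:field}
A field estimator is a polynomial-time randomized algorithm that reads $Y$ only through $o(N)$ adaptively chosen products $Yv$ and returns $\hat h_1,\dots,\hat h_N\in\R^k$ with the following property. Under each hypothesis there is a random $g_0\in G$ such that the empirical law of $(x_i,u_i,g_0\hat h_i)_{i\le N}$ converges weakly, in probability, to the law of $(x,u,h)$. Here $(x_i,u_i)$ are the rows of $Z$.
\end{defn}

This is the form of output given by approximate message passing (AMP) when it is Bayes-optimal. We verify the definition for $k=1$ in Proposition \ref{prop:AMP}.

Let $P$ be the orthogonal projection onto the span of the queried vectors and of the $k$ columns of the matrix with rows $m(\hat h_i)$. With $P^\perp=I-P$ and a fresh GOE matrix $W'$, put
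\begin{equation}\label{eq:refresh}
\wt Y=P^\perp YP^\perp+W'-P^\perp W'P^\perp .
\end{equation}
For $b\in\{1,2\}\times G$ and a fixed integer $L$, define
\begin{align}
\cC^b_\ell&=N^{-\ell/2}\sum_{i_1,\dots,i_\ell\text{ distinct}}\Tr\big(V_b(\hat h_{i_1})\cdots V_b(\hat h_{i_\ell})\big)\big(\wt Y_{i_1i_2}\cdots\wt Y_{i_\ell i_1}-\mathbf 1_{\ell=2}\big),\label{eq:cycles}\\
\widehat\cG_b&=\sum_{\ell=1}^L\frac1{2\ell}\Big(\cC_\ell^b-\Tr\big[(\E[V_b\otimes\Sigma])^\ell\big]\Big).\label{eq:stat}
\end{align}

\begin{algorithm}[h]
\caption{Weighted cycle test}\label{alg}
\begin{algorithmic}
\STATE \textbf{Data}: $Y$, priors $\pi_1,\pi_2$, a field estimator, a length $L$
\STATE $\hat h\gets$ output of the field estimator,\quad $\wt Y\gets$ \eqref{eq:refresh},\quad $\widehat\cG\gets$ \eqref{eq:stat}
\IF{$\Lambda_2(\widehat\cG)\le\Lambda_1(\widehat\cG)$}\STATE \textbf{Accept} $\boldsymbol H_1$
\ELSE\STATE \textbf{Accept} $\boldsymbol H_2$
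\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:test}
Suppose that a field estimator exists. For every $\eps>0$ there is an $L$ such that the error of Algorithm \ref{alg}, which runs in polynomial time, is at most $\err_N^*+\eps$ for all large $N$.
\end{thm}

The proof is in Section \ref{sec:CLT}.

\section{Likelihood ratio in a pure state}\label{sec:LR}

\begin{nrem}
An event holds with overwhelming probability (w.o.p.) if its complement has probability at most $e^{-cN}$ for some $c>0$ and all large $N$. The complement is then called negligible. Constants $C,c$ do not depend on $N$. A star marks the planted spike. Replicas are samples from the indicated Gibbs measures, independent given $Y$ and the planted spike. Probabilities include the randomness of the replicas.
\end{nrem}

The posterior splits into $|G|$ pure states, and we treat them separately. Fix a regular $\nu$ with maximizer $q\succ0$, and write $F=F(\nu)$. Let $\{\pi_b\}$ be a finite family of regular priors on $\R^k\times\R^d$, each with maximizer $q\oplus0$ and visible part $\nu$. We assume that it contains $\pi_0=\nu\otimes\delta_0$. Define $V_b$ by \eqref{eq:channel} and $T_{bc},\Gamma_{bc}$ by \eqref{eq:Gamma}, and write $\cL_b=\cL_{\pi_b}$.

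Let $Y\sim\p_\nu$ have planted spike $Z^*=(X^*,0)$. Fix $\delta>0$ such that the matrices $gq$, $g\in G$, are at mutual distance at least $3\delta$. For $Z=(X,U)$ set
\[
\omega(X)=\mathbf 1\{|X^{*T}X/N-q|\le\delta\}+e^{-N},\qquad\cZ_b=\int\omega(X)e^{H_Y(Z)}\,\dd\pi_b^{\otimes N}(Z).
\]
The \emph{pure state of type $b$} is the probability measure $\cZ_b^{-1}\omega e^{H_Y}\dd\pi_b^{\otimes N}$. The term $e^{-N}$ only ensures that $\cZ_b>0$.

\begin{prop}\label{prop:overlap}
For every $\eps>0$ there is $c>0$ such that the following hold w.o.p.
\begin{itemize}
\item[(a)] Both $N^{-1}\log\cL_b$ and $N^{-1}\log\cZ_b$ are within $\eps$ of $F$.
\item[(b)] The configurations with $\min_{g\in G}|Z^{*T}Z/N-gq\oplus0|>\eps$ contribute at most $e^{N(F-c)}$ to $\cL_b$.
\item[(c)] Any two members $Z,Z'$ of a fixed finite list, consisting of $Z^*$ and replicas from pure states of any types, satisfy $|Z^TZ'/N-q\oplus0|\le\eps$.
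\end{itemize}
\end{prop}

\begin{thm}\label{thm:pure}
The vector $(\log(\cZ_b/\cZ_0))_b$ converges in law to a Gaussian vector with means $-\Gamma_{bb}/2$ and covariance $\Gamma$.
\end{thm}

Both are proved in Appendix \ref{app:LR}. As in \cite{EKJ,JCL}, we differentiate a characteristic function and use the cavity method. The new difficulty is that the derivative contains overlaps between hidden and visible coordinates, which contribute at order one. We show that their contributions cancel. The argument needs no information on the fluctuations of the visible overlaps beyond Proposition \ref{prop:overlap}.

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Pad the hidden parts with zeros so that they have the same dimension. For $b=(a,g)$, let $\pi_b$ be the law of $(g^Tx,u)$ under $\pi_a$. It is regular, and its function \eqref{eq:channel} is $V_a(gh)$, because $g$ commutes with $q$. The Hamiltonian is invariant under $X\mapsto Xg$. So, up to the term $e^{-N}\cL_a$, the quantity $\cZ_{(a,g)}$ is the part of $\cL_a$ where $|X^{*T}X/N-qg^T|\le\delta$. By Proposition \ref{prop:overlap}(a) and (b), in probability,
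\[
\cL_a=(1+o(1))\sum_{g\in G}\cZ_{(a,g)},\qquad\cL_0=(1+o(1))\,|G|\,\cZ_0 .
\]
Theorem \ref{thm:pure} now gives $(\cL_1/\cL_0,\cL_2/\cL_0)\Rightarrow(\Lambda_1,\Lambda_2)$. The limits are positive and have mean one. Hence the laws are mutually contiguous by Le Cam's first lemma, and the ratios are uniformly integrable. Finally, $\err^*_N=\E_{\p_\nu}\min(\cL_1/\cL_0,\cL_2/\cL_0)$.
\end{proof}

\section{Central limit theorem for weighted cycles}\label{sec:CLT}

Regard the $k$ additional vectors in the definition of $P$ as further queries. Let $\cH$ be the $\sigma$-field generated by $Z$, the random seed of the field estimator, and the answers to all queries. We may take $g_0$ to be $\cH$-measurable, by minimizing the distance between the two laws in Definition \ref{def:field}.

\begin{thm}\label{thm:CLT}
Under $\boldsymbol H_a$, the conditional law given $\cH$ of
\[
\Big(\cC_\ell^b-\Tr\big[(\E[V_b\otimes\Sigma])^\ell\big]-\Tr T^\ell_{b,(a,g_0)}\Big)_{b,\ \ell\le L}
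\]
converges in probability to the centered Gaussian law in which the entries $(b,\ell)$ and $(c,\ell')$ have covariance $2\ell\,\delta_{\ell\ell'}\Tr T_{bc}^\ell$.
\end{thm}

The proof is in Appendix \ref{app:CLT}.

\begin{proof}[Proof of Theorem \ref{thm:test}]
If $\Lambda_1=\Lambda_2$ almost surely, then $\err_N^*\to1$, and the error of every test tends to $1$. Otherwise $\p(\Lambda_1=\Lambda_2)=0$, since $\Lambda_1-\Lambda_2$ is analytic on the support of $\cG$.

Let $N\to\infty$ and then $L\to\infty$. By Theorem \ref{thm:CLT}, under $\boldsymbol H_a$ the conditional law of $\widehat\cG$ approaches that of $(\cG_b+\Gamma_{bb_0})_b$, where $b_0=(a,g_0)$. This is the law of $\cG$ tilted by $\exp(\cG_{b_0}-\Gamma_{b_0b_0}/2)$. For $g'\in G$, the permutation $(a,g)\mapsto(a,gg')$ preserves $\Gamma$, since $g'h$ has the law of $h$. It also preserves $\Lambda_1$ and $\Lambda_2$. So the tilted probability of $\{\Lambda_2>\Lambda_1\}$ does not depend on $g_0$. Averaging over $g_0$ shows that it equals $\E[\Lambda_a\mathbf 1\{\Lambda_2>\Lambda_1\}]$. The two errors therefore add up to $\E\min(\Lambda_1,\Lambda_2)$ in the limit.
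\end{proof}

\section{Conclusion and Future Works}\label{sec:end}

Regular spiked Gaussian Wigner models are classified up to contiguity by their visible parts. Within a class, the limiting testing problem depends on the hidden part only through its posterior second moment $V$.

Our proofs use Gaussian noise, bounded priors and a positive semidefinite signal. We expect that \eqref{eq:Lambda} becomes a Haar integral when $G$ is infinite, and that a version of Theorem \ref{thm:main} holds for block models with Bernoulli edges. We have not proved either statement. It is also open what error efficient tests can reach when the visible part cannot be estimated optimally in polynomial time.

\appendix

\section{Examples}\label{app:ex}

\subsection{A field estimator for one visible spike}

\begin{prop}\label{prop:AMP}
In the setting of Theorem \ref{thm:main}(ii), let $k=1$ and $\beta=\E x^2>1$. Suppose that $q$ is the smallest positive solution $r$ of $r=\E\big[\E[x\,|\,rx+\sqrt r\,w]^2\big]$. Then a field estimator exists.
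\end{prop}

\begin{proof}
Write $Y=Y_0+UU^T/\sqrt N$ with $Y_0\sim\p_\nu$. We use \cite[Theorem 2]{MV}, which concerns Bayes AMP run on $Y_0$ from a multiple of its top eigenvector $v$, signed so that $X^Tv\ge0$. It states that, after rescaling, the empirical law of $(x_i,\hat h_i^j)$ at step $j$ converges to that of $(x,q_jx+\sqrt{q_j}\,w)$, with $q_0>0$ and $q_j\to q$. The nonlinearities and their derivatives are bounded and Lipschitz, since $\nu$ has compact support.

By Jensen's inequality, $\|\E uu^T\|^2\le\|\E[V\otimes V]\|<1$. So by \cite{BN} and interlacing, all eigenvalues of $Y/\sqrt N$ but the largest lie in $[-2-o(1),2+o(1)]$. Given $(X,Y_0)$, the rows of $U$ are independent, bounded and centered. Hence $|UU^Tf|/N=o(|f|)$ in probability for any vector $f$ determined by $(X,Y_0)$. Taking $f=v$ shows that $v$ is an approximate eigenvector of $Y/\sqrt N$ with eigenvalue $\beta+1/\beta>2$. Thus $\lceil\log^2N\rceil$ power iterations on $Y$ from a Gaussian vector find $\pm v$ up to an error $o(1)$. If $\nu$ is symmetric, the sign is absorbed in $g_0$. Otherwise it can be read from the empirical law of the entries of $\sqrt Nv$, whose limit is not symmetric.

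By induction on $j$, the same bound shows that the iterates on $Y$ and on $Y_0$ differ by $o(\sqrt N)$. The latter are independent of $U$ given $X$. The law of large numbers therefore gives the required joint law with $u_i$, with $q_j$ in place of $q$. Now let $j\to\infty$ slowly with $N$.
\end{proof}

\subsection{Two against three communities}

Let $\zeta,\zeta'$ be independent uniform signs and let $\beta>1$. Under $\boldsymbol H_1$ there are two equal communities, $x=\sqrt\beta\,\zeta$. Under $\boldsymbol H_2$ one of them splits in half:
\[
z=\big(\sqrt\beta\,\zeta,\ (4\lambda)^{1/4}\zeta'\,\mathbf 1\{\zeta=1\}\big).
\]
The extra spike has $\E u^2=\sqrt\lambda$, so its SNR is $\lambda$. The null prior is regular, with $G=\{\pm1\}$ and $q=\beta\eta$, where $\eta$ is the unique positive solution of $\eta=\E\tanh^2(\beta^2\eta+\beta\sqrt\eta\,w)$; see \cite{DAM} and \cite[Section 2.3]{LM}. We have $V(h)=\sqrt\lambda\,(1+\tanh(\sqrt\beta h))$, and therefore $\E[V(h)V(\pm h)]=\lambda(1\pm\eta)$.

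The threshold satisfies
\[
\frac12\le\lambda_c\le\frac1{1+\eta}<1 .
\]
The upper bound is from Theorem \ref{thm:threshold}. For the lower bound, let $N_+\approx N/2$ be the size of the community that splits. The second moment \eqref{eq:second} is at most $(1-4\lambda N_+/N)^{-1/2}$, which is bounded w.o.p.\ if $\lambda<1/2$.

For $0<\lambda<\lambda_c$, Theorem \ref{thm:main} gives, under $\boldsymbol H_1$,
\[
\log\frac{\dd\p_2}{\dd\p_1}\Rightarrow A+\log\cosh B-\frac{\Var A+\Var B}2,
\]
where $A$ and $B$ are independent centered Gaussians with
\[
\Var A=-\frac14\log\big((1-\lambda)^2-\lambda^2\eta^2\big),\qquad\Var B=\frac14\log\frac{1-\lambda+\lambda\eta}{1-\lambda-\lambda\eta}.
\]
This limit is not Gaussian, by Cram\'er's decomposition theorem. Jensen's inequality in $B$ gives
\[
\lim\err_N^*\le\erfc\Big(\sqrt{\tfrac18\Var A}\Big)<\erfc\Big(\tfrac14\sqrt{-\log(1-\lambda)}\Big).
\]
So the optimal error is strictly below \eqref{eq:JCL}. By Proposition \ref{prop:AMP}, Algorithm \ref{alg} approaches it for every $\beta>1$ and every $\lambda<\lambda_c$.

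\section{Analysis of the likelihood ratio}\label{app:LR}

\subsection{Preliminary bounds}

For bounded random positive semidefinite matrices $V,S$, we identify $\E[V\otimes S]$ with the positive semidefinite operator $A\mapsto\E[VAS]$. We claim that
\begin{equation}\label{eq:CS}
\|\E[V\otimes V]\|=\sup_{A\succeq0,\,|A|=1}\E\Tr(AVAV),\qquad
\|\E[V\otimes S]\|^2\le\|\E[V\otimes V]\|\,\|\E[S\otimes S]\|.
\end{equation}
Write a general matrix as $A=A_1^{1/2}OA_2^{1/2}$, where $A_1=(AA^T)^{1/2}$, $A_2=(A^TA)^{1/2}$ and $O$ is a partial isometry. Then $|A_1|=|A_2|=|A|$ and
\[
\langle A,VAS\rangle\le|A_1^{1/2}VA_1^{1/2}|\,|A_2^{1/2}SA_2^{1/2}|.
\]
The Cauchy--Schwarz inequality gives both claims, the first by taking $S=V$.

\begin{lem}\label{lem:structure}
Suppose that $q\oplus0$, with $q\succ0$, maximizes $\cF_\pi$. Then $F(\pi)=F(\nu)$ and
\[
\E[u\,|\,x]=0,\qquad\E[mm^T]=q,\qquad\|\E[\Sigma\otimes\Sigma]\|\le1,\qquad\|\E[V\otimes V]\|\le1 .
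\]
If this maximizer is unique, then $q$ is the unique maximizer of $\cF_\nu$ and commutes with $G$.
\end{lem}

\begin{proof}
Let $\bar z$ and $S$ be the mean and covariance of $z$ given $Qz+Q^{1/2}w$. The first two derivatives of $\cF_\pi$ at $Q$, in a direction $A$ that stays in the cone, are
\[
\tfrac12\langle A,\E[\bar z\bar z^T]-Q\rangle\qquad\text{and}\qquad\tfrac12\big(\E\Tr(ASAS)-|A|^2\big).
\]
These are the gradient and Hessian formulas for Gaussian channels \cite{RPD}. They extend to the boundary of the cone by continuity. At $Q=q\oplus0$, the direction $A=\E[\bar z\bar z^T]-Q$ is allowed, so it must vanish. Thus $\E[mm^T]=q$ and $\E[u\,|\,h]=0$. It follows that $\E[ue^{\ii\langle qy,x\rangle}]=0$ for all $y$, so $\E[u\,|\,x]=0$ and $S=\Sigma\oplus V$. The second derivative is nonpositive for all $A\succeq0$, and \eqref{eq:CS} gives the two norm bounds. The remaining claims follow from $\cF_\pi(r\oplus0)=\cF_\nu(r)=\cF_\nu(grg^T)$ for $g\in G$.
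\end{proof}

\begin{lem}\label{lem:scale}
In the setting of Theorem \ref{thm:threshold}, $F(\pi^{(\lambda)})$ is nondecreasing in $\lambda$. If $F(\pi^{(\lambda')})=F(\nu)$, then $\lambda'\|\E[V\otimes V]\|\le1$, and $\pi^{(\lambda)}$ is regular with maximizer $q\oplus0$ for all $0\le\lambda<\lambda'$.
\end{lem}

\begin{proof}
The case $\lambda=0$ is immediate. For $\lambda>0$ and $D=I\oplus\lambda^{-1/4}I$,
\[
\cF_{\pi^{(\lambda)}}(DrD)=\psi_{\pi^{(1)}}(r)-\tfrac14\big(|r_{xx}|^2+2\lambda^{-1/2}|r_{xu}|^2+\lambda^{-1}|r_{uu}|^2\big).
\]
This equals $\cF_\nu(r_{xx})$ if $r=r_{xx}\oplus0$, and is strictly increasing in $\lambda$ otherwise. This proves the monotonicity and the uniqueness of the maximizer for $\lambda<\lambda'$. Lemma \ref{lem:structure}, applied to $\pi^{(\lambda')}$, gives the norm bound, which is strict at $\lambda$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:main}(i) and \ref{thm:threshold}}\label{app:FP}

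The next lemma is a matrix version, with two different priors, of the bound on the Franz--Parisi potential in \cite{EK}. Let $z^*\sim\pi^*$ and $z\sim\pi$. For a rectangular matrix $R$, write $R=OQ$, where $Q=(R^TR)^{1/2}$ and $O$ is the partial isometry from the range of $Q$ onto that of $R$. Define the continuous function
\[
\Psi(R)=\E\log\int e^{z^T(R^Tz^*+Q^{1/2}w)-z^TQz/2}\,\dd\pi(z)-\frac{|R|^2}4 .
\]

\begin{lem}\label{lem:FP}
For every set $\mathcal A$ of matrices and every $\eps>0$, w.o.p.\ under $\p_{\pi^*}$,
\[
\frac1N\log\int\mathbf 1\{Z^{*T}Z/N\in\mathcal A\}\,e^{H_Y(Z)}\,\dd\pi^{\otimes N}(Z)\le\sup_{\mathcal A}\Psi+\eps .
\]
Moreover,
\begin{equation}\label{eq:Psi}
\Psi(R)=\cF_{\pi^*}(OQO^T)-\KL\big(Q^{1/2}O^Tz^*+w\ \big\|\ Q^{1/2}z+w\big)\le F(\pi^*).
\end{equation}
\end{lem}

\begin{proof}
Let $K_1(Z)=\langle W,ZZ^T\rangle/(2\sqrt N)$ and $K_0(Z)=\sum_iw_i^TQ^{1/2}z_i$. Their covariances are $N|R_{12}|^2/2$ and $N\langle Q,R_{12}\rangle$, where $R_{12}=Z_1^TZ_2/N$. Put $K_s=\sqrt sK_1+\sqrt{1-s}K_0$ and
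\[
f_s=\frac1N\log\int\exp\Big(K_s-\frac12\Var K_s+\langle R,Z^{*T}Z\rangle-\frac N2|R|^2\Big)\dd\pi^{\otimes N}.
\]
Gaussian integration by parts gives Guerra's bound
\[
\frac{\dd}{\dd s}\E f_s=\frac14|Q|^2-\frac14\E\big\langle|R_{12}-Q|^2\big\rangle_s\le\frac14|R|^2,
\]
where $\langle\cdot\rangle_s$ is the associated Gibbs average. Hence $\E f_1\le\Psi(R)$. The variable $f_1$ is $C/\sqrt N$-Lipschitz in $W$, and changes by at most $C/N$ when one row of $Z^*$ changes. So it is within any fixed distance of its mean w.o.p.

We have $H_Y=K_1-\frac12\Var K_1+|Z^{*T}Z|^2/(2N)$. The configurations with $|Z^{*T}Z/N-R|\le\eps'$ therefore contribute at most $\exp(Nf_1+N\eps'^2/2)$. The overlaps are bounded, so finitely many such balls centered in $\mathcal A$ suffice. This proves the first claim.

Let $p^*,p,p_0$ be the densities of $Q^{1/2}O^Tz^*+w$, of $Q^{1/2}z+w$ and of $w$. The first term of $\Psi$ is $\int p^*\log(p/p_0)$, while $\int p^*\log(p^*/p_0)=\psi_{\pi^*}(OQO^T)$. This gives \eqref{eq:Psi}.
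\end{proof}

The same concentration argument and \eqref{eq:LM} show that, for every prior and every $\eps>0$,
\begin{equation}\label{eq:conc}
|N^{-1}\log\cL_\pi-F(\pi)|\le\eps\quad\text{w.o.p.\ under }\p_\pi .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Assume $F(\pi_1)\le F(\pi_2)$, and take $\pi^*=\pi_1$ and $\pi=\pi_2$. The function $\Psi$ attains its maximum, since it tends to $-\infty$ at infinity. If $\max\Psi<F(\pi_2)$, then by Lemma \ref{lem:FP} and \eqref{eq:conc}, comparing $N^{-1}\log\cL_{\pi_2}$ with an intermediate value gives an exponentially small error. This covers the case $F(\pi_1)<F(\pi_2)$ with no regularity assumption.

Otherwise $\Psi(R)=F(\pi_1)=F(\pi_2)$ for some $R$. By \eqref{eq:Psi}, $OQO^T$ is the maximizer of $\cF_{\pi_1}$ and $p^*=p$. Hence $\cF_{\pi_2}(Q)=\cF_{\pi_1}(OQO^T)=F(\pi_2)$, so $Q$ is the maximizer of $\cF_{\pi_2}$. Gaussian convolution is injective, so $O^Tz^*$ has the law of the projection of $z$ onto the range of $Q$. Thus $O$ is an isometry between the visible parts.
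\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Lemma \ref{lem:scale} gives the upper bound on $\lambda_c$ and the claim for $\lambda<\lambda_c$. For $\lambda>\lambda_c$ we have $F(\pi^{(\lambda)})>F(\nu)$, and the preceding proof gives the test.

To see that $\lambda_c>0$, reveal $X$. The conditional LR then has second moment
\begin{equation}\label{eq:second}
\E\big[\exp\big(\lambda|U^TU'|^2/(2N)\big)\,\big|\,X\big],
\end{equation}
where $U,U'$ are conditionally independent copies of the matrix with rows $u_i$. Each entry of $U^TU'$ is a sum of independent, bounded, centered variables. By Hoeffding's inequality, \eqref{eq:second} is uniformly bounded for small $\lambda$. No test then has vanishing error, so $\lambda\le\lambda_c$.
\end{proof}

\subsection{Overlap convergence: proof of Proposition \ref{prop:overlap}}

Fix a small $\eps\le\delta$. Say that a pair $(Z,Z')$ has \emph{label} $g\in G$ if $|Z^TZ'/N-gq\oplus0|\le\eps$. In Steps 2--4, replicas are drawn from the full posteriors $\cL_b^{-1}e^{H_Y}\dd\pi_b^{\otimes N}$.

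\emph{Step 1: free energies.}
Take $\pi^*=\pi_a$ and $\pi=\pi_b$ from the family. By the proof of Theorem \ref{thm:main}(i), $\Psi(R)=F$ forces $R=gq\oplus0$ with $g\in G$. So by Lemma \ref{lem:FP}, w.o.p.\ under $\p_a$, the configurations $Z$ for which $(Z^*,Z)$ has no label contribute at most $e^{N(F-c)}$ to $\cL_b$. With $a=0$ this is (b).

Couple the models by $Y_a=Y_0+U_aU_a^T/\sqrt N$, with common $X^*$ and $W$. Then
\begin{equation}\label{eq:couple}
H_{Y_a}(Z)=H_{Y_0}(Z)+|U_a^TZ|^2/(2N).
\end{equation}
By \eqref{eq:conc}, labelled configurations carry at least half of $\cL_b(Y_b)$ w.o.p. On them $|U_b^TZ|\le\eps N$. Hence
\[
\cL_b(Y_a)\ge\cL_b(Y_0)\ge\tfrac12e^{-N\eps^2/2}\cL_b(Y_b).
\]
Lemma \ref{lem:FP} gives the matching upper bound. So under every $\p_a$, $N^{-1}\log\cL_b$ is within any fixed distance of $F$ w.o.p.

\emph{Step 2: pairs.}
For an event $\mathcal E$ concerning $Y$ and replicas, and for any $\eps'>0$,
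\[
\p_a(\mathcal E)\le e^{\eps'N}\p_b(\mathcal E)+\p_a(\cL_a>e^{\eps'N}\cL_b).
\]
By Step 1, all the $\p_a$ therefore have the same negligible events. Under $\p_a$, the planted spike is distributed as one more replica of type $a$ (the Nishimori property). Hence under every $\p_a$, any two replicas, of any types, have a label w.o.p.

\emph{Step 3: triples.}
We claim that the labels of three replicas satisfy $g_{12}g_{23}=g_{13}$ w.o.p. We use the convexity argument of \cite{Erd}, together with averages of many replicas in the spirit of \cite{Sub}.

Fix labels that violate the identity, and let $p$ be their probability. Draw $r$ independent copies of each of the three replicas. Applying Jensen's inequality in each replica and then in $Y$, we find that all $r^3$ triples with one copy from each group have these labels with probability at least $p^{r^3}$.

Suppose that this happens and that all pairs within each group have labels. Let $\bar X_1,\bar X_2,\bar X_3$ be the group averages of the visible coordinates. Since $\Tr(gq)\le\Tr q$, for $i<j$ we have
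\[
|\bar X_i|^2/N,\ |\bar X_j|^2/N\le\Tr q+C(\eps+1/r),\qquad|\bar X_i^T\bar X_j/N-g_{ij}q|\le\eps .
\]
Expanding the square gives $|\bar X_3-\bar X_2g_{23}|^2/N\le C(\eps+1/r)$. Multiplying by $\bar X_1^T$ yields
\[
|g_{13}q-g_{12}g_{23}q|\le C(\eps+1/r)^{1/2}.
\]
This is impossible for small $\eps$ and a large fixed $r$. By Step 2, $p^{r^3}\le e^{-cN}$, which proves the claim.

\emph{Step 4: the planted state has enough mass.}
Let $Y\sim\p_b$ and let $\mu$ be the posterior of type $b$. Let $B(Z)$ be the set of $Z'$ such that $(Z,Z')$ has label $I$. Call $Z$ light if $\mu(B(Z))\le e^{-\eps N}$, and let $p$ be the probability that a replica is light.

Take $|G|+1$ replicas. By Jensen's inequality, all are light with probability at least $p^{|G|+1}$. By Step 3 and the pigeonhole principle, some pair of them has label $I$ w.o.p. A given pair has label $I$ and a light first member with probability at most $e^{-\eps N}$. So $p$ is exponentially small, and the planted spike is not light w.o.p.

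On $B(Z^*)$ we have $\omega\ge1$ and $|U_b^TZ|\le\eps N$. By \eqref{eq:couple},
\[
\cZ_b\ge e^{-N(\eps+\eps^2/2)}\cL_b(Y_b)\quad\text{w.o.p.}
\]
Since $\eps$ is arbitrary and $\cZ_b\le2\cL_b(Y_0)$, this proves (a).

\emph{Step 5: conclusion.}
By (a), for every $\eps'>0$ each pure state has density at most $e^{\eps'N}$ with respect to the full posterior w.o.p. So Steps 2 and 3 also hold for $Z^*$ together with replicas from pure states. Again by (a), such a replica satisfies $|X^{*T}X/N-q|\le\delta$ w.o.p., so $(Z^*,Z)$ has label $I$. Step 3 then shows that every pair has label $I$. This is (c). \qed

\subsection{The cavity equations}

For $t\in[0,1]$, define $\cZ_b(t)$ and the pure states with the Hamiltonian $H_Y(X,\sqrt t\,U)$. By Lemma \ref{lem:scale}, Proposition \ref{prop:overlap} applies at each $t$. We need two of its consequences: statement (c), and the fact that the shell $\delta/2\le|X^{*T}X/N-q|\le2\delta$ has mass at most $e^{-cN}\cZ_b(t)$ under $e^{H_Y}\dd\pi_b^{\otimes N}$, w.o.p. Both hold uniformly in $t$ by compactness. Indeed, $\|Y\|\le C\sqrt N$ w.o.p., and then the Hamiltonians at $t$ and $t'$ differ by at most $CN|t-t'|$. All estimates below are uniform in $t$.

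Fix real numbers $s_b$ with $\sum_bs_b=0$. Let $\langle\cdot\rangle$ average over replicas from the pure states, and put
\[
\Phi=\prod_b\cZ_b(t)^{\ii s_b},\qquad\phi(t)=\E\Phi,\qquad\av{A}=\E[\Phi\langle A\rangle].
\]
Replicas are indexed by $\alpha,\beta,\gamma$, and each has a type. The index $*$ stands for the planted spike, whose hidden part is zero. For $\alpha\ne\beta$ define
\[
\rho_{\alpha\beta}=\frac{U_\alpha^TU_\beta}{\sqrt N},\qquad\chi_{\alpha\beta}=\frac{U_\alpha^TX_\beta}{\sqrt N},\qquad
\cM=1+\sup\E\big\langle|\rho_{\alpha\beta}|^2+|\chi_{\alpha\beta}|^2\big\rangle .
\]
The supremum is over $t$ and all types, and includes $\beta=*$. At this point we only know that $\cM\le CN$.

We write $(x^\gamma,u^\gamma)$ for the last row of replica $\gamma$, and $x^*$ for that of $X^*$. Let $\bE$ denote expectation under the following law of the last rows: $x^*\sim\nu$, $h=qx^*+q^{1/2}w$, and given $h$ the rows $(x^\gamma,u^\gamma)$ are independent posterior samples under the priors of their types. Given $h$, the vectors $x^*$ and $x^\gamma$ are then i.i.d.

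Let $\cR$ be a finite set of replicas, $n_c$ of which have type $c$, and fix $\alpha\in\cR$ of type $b$. Put $\kappa_\gamma=1$ for $\gamma\in(\cR\setminus\{\alpha\})\cup\{*\}$. Add one new replica $\gamma$ of each type $c$, with $\kappa_\gamma=\ii s_c-n_c$. Note that $\sum_\gamma\kappa_\gamma=0$. Set
\[
\mathsf S=\E[V_b\otimes\Sigma],\qquad\mathsf D=\E[V_b\otimes mm^T].
\]
By \eqref{eq:CS} and Lemma \ref{lem:structure}, $\|\mathsf S\|<1$.

\begin{lem}\label{lem:cavity}
Let $\beta,\beta'\in(\cR\setminus\{\alpha\})\cup\{*\}$, where $\beta$ has type $c$ (type $0$ if $\beta=*$). Let $f$ be an entry of $\rho_{\alpha\beta'}$ or $\chi_{\alpha\beta'}$, and let $f_0$ be the same entry of $u^\alpha(u^{\beta'})^T$ or $u^\alpha(x^{\beta'})^T$. Then
\begin{align}
\av{f\,(I-t^2T_{bc})\rho_{\alpha\beta}}&=\phi\,\bE[f_0\,u^\alpha(u^\beta)^T]+o(\cM),\label{eq:cav1}\\
\av{f\,(I-t\mathsf S)\chi_{\alpha\beta}}&=\phi\,\bE[f_0\,u^\alpha(x^\beta)^T]+t\sum_\gamma\kappa_\gamma\av{f\,\mathsf D\chi_{\alpha\gamma}}+o(\cM).\label{eq:cav2}
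\end{align}
\end{lem}

\begin{proof}
A superscript $-$ means that the last row is deleted, with the normalization unchanged. Let $J$ be an entry of $\rho_{\alpha\beta}$ or $\chi_{\alpha\beta}$, and let $j$ be the same entry of $u^\alpha(u^\beta)^T$ or $u^\alpha(x^\beta)^T$. By symmetry among the rows,
\begin{equation}\label{eq:sym}
\av{fJ}=\av{f_0j}+\sqrt N\av{f^-j}.
\end{equation}
We may now replace $\omega$ by $\omega^-$. The two differ only on the shell, and all observables are polynomially bounded, so the error is exponentially small.

\emph{Interpolation.}
To each configuration associate the vector $\xi=\xi^x+\xi^u\in\R^N$, where
\[
\xi^x=\Big(\frac{X^-x}{\sqrt N},\frac{|x|^2}{\sqrt{2N}}\Big),\qquad\xi^u=t\Big(\frac{U^-u}{\sqrt N},\frac{|u|^2}{\sqrt{2N}}\Big).
\]
The last row of $Y$, with its diagonal entry divided by $\sqrt2$, is $\xi_*+w$. It contributes the factor
\[
\mathsf e=\exp\big(\langle\xi_*+w,\xi\rangle-|\xi|^2/2\big)
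\]
to $e^{H_Y}$. Let $\langle\cdot\rangle^-$ and $\Phi^-$ be defined without this factor. Under $\langle\cdot\rangle^-$ the last rows are independent samples from the priors. With $D_c=\langle\mathsf e\rangle^-$ for type $c$, a function $A$ of $X^*$ and the replicas in $\cR$ satisfies
\begin{equation}\label{eq:rep}
\av A=\E\Big[\Phi^-\Big\langle A\prod_{\gamma\in\cR}\mathsf e_\gamma\Big\rangle^-\prod_cD_c^{\,\ii s_c-n_c}\Big].
\end{equation}
For $s,\tau\in[0,1]$, define $\av A_{s,\tau}$ by making two changes in \eqref{eq:rep}. First, in the factor $\mathsf e_\alpha$ only, replace $\xi^u_\alpha$ by $\tau\xi^u_\alpha$. Second, replace every $\xi$, including $\xi_*$, by $(\sqrt s\,\xi,\sqrt{1-s}\,q^{1/2}x)$, and take $w$ in $\R^{N+k}$. Adding to $\cR$ a replica on which $A$ does not depend leaves this quantity unchanged.

All these vectors are bounded. So $\mathsf e$, and by Jensen's inequality $1/D_c$, have bounded moments in $w$. Therefore
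\begin{equation}\label{eq:bound}
|\av A_{s,\tau}|\le C\,\E\langle|A|\rangle^- .
\end{equation}
Let $\partial$ be $\partial_s$ or $\partial_\tau$. Gaussian integration by parts, as in \cite[Lemma 1.6.3]{Tal}, gives
\begin{equation}\label{eq:deriv}
\partial\av A_{s,\tau}=\sum_{\{\gamma,\gamma'\}}\kappa_{\gamma\gamma'}\av{A\,\partial\langle\xi_\gamma,\xi_{\gamma'}\rangle}_{s,\tau},
\end{equation}
with the modified vectors and constant coefficients. The sum is over pairs of \emph{distinct} indices among $\cR$, $*$, and two new replicas of each type. The terms with equal indices are cancelled by the derivative of $-|\xi|^2/2$. The pairs containing $\alpha$ give exactly $\sum_\gamma\kappa_\gamma\av{A\,\partial\langle\xi_\alpha,\xi_\gamma\rangle}_{s,\tau}$.

\emph{Decoupling.}
Let $A$ be $1$, a product of two entries of the overlaps $\rho^-,\chi^-$, or the absolute value of such a product. Let $a$ be a bounded function of the last rows. At $s=0$ we have $\mathsf e=\exp(x^Th-x^Tqx/2)$, and all the $D_c$ coincide. Since $\sum s_c=0$,
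\[
\av{Aa}_{0,\tau}=\E[\Phi^-\langle A\rangle^-]\,\bE a.
\]
The density of $\langle\cdot\rangle^-$ with respect to $\langle\cdot\rangle$ is at most $e^{C(1+|w|)}$, which is at most $e^{C\sqrt N}$ w.o.p. So Proposition \ref{prop:overlap}(c) also holds under $\E\langle\cdot\rangle^-$. Hence each $\partial_s\langle\xi_\gamma,\xi_{\gamma'}\rangle$ is bounded, and is smaller in absolute value than any fixed $\eps$ w.o.p. Since $|A|\le CN$, \eqref{eq:bound} and \eqref{eq:deriv} give
\[
\av{Aa}_{1,\tau}=\E[\Phi^-\langle A\rangle^-]\,\bE a+o\big(1+\E\langle|A|\rangle^-\big).
\]
Applying this to $|A|$, with $a=1$, $\tau=1$ and all $s_b=0$, shows that $\E\langle|A|\rangle^-\le C\cM$. Applying it to $A$, with $a=1$ and $\tau=1$, identifies the first factor. We obtain
\begin{equation}\label{eq:decouple}
\av{Aa}_{1,\tau}=\av A\,\bE a+o(\cM).
\end{equation}
In particular, $\av{f_0j}=\phi\,\bE[f_0j]+o(\cM)$.

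\emph{The second term of \eqref{eq:sym}.}
At $\tau=0$ the variable $u^\alpha$ appears only in $j$, and it appears linearly. Since $\E[u\,|\,x]=0$, we have $\av{f^-j}_{1,0}=0$ exactly. At $s=1$,
\[
\sqrt N\,\partial_\tau\langle\xi_\alpha,\xi_\gamma\rangle=t\,(u^\alpha)^T\big(\chi^-_{\alpha\gamma}x^\gamma+t\rho^-_{\alpha\gamma}u^\gamma\big)+O(N^{-1/2}).
\]
Integrate \eqref{eq:deriv} in $\tau$ and apply \eqref{eq:decouple}. Restoring the last row in the overlaps costs $O(\sqrt{\cM/N})$. Thus
\[
\sqrt N\av{f^-j}=t\sum_\gamma\kappa_\gamma\av{f\ \bE\big[j\,(u^\alpha)^T(\chi_{\alpha\gamma}x^\gamma+t\rho_{\alpha\gamma}u^\gamma)\big]}+o(\cM),
\]
where the overlaps are held fixed under $\bE$.

It remains to evaluate $\bE$ by conditioning on $h$. We have $\E[u\,|\,h]=0$ and $\E[ux^T|\,h]=0$. If $j$ runs over the entries of $u^\alpha(u^\beta)^T$, only $\gamma=\beta$ contributes, and it gives $tT_{bc}\rho_{\alpha\beta}$. If $j$ runs over the entries of $u^\alpha(x^\beta)^T$, every $\gamma$ gives $\mathsf D\chi_{\alpha\gamma}$, and $\gamma=\beta$ gives $\mathsf S\chi_{\alpha\beta}$ in addition.
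\end{proof}

\subsection{Proof of Theorem \ref{thm:pure}}

Lemma \ref{lem:cavity} extends by linearity to linear combinations of overlap entries. Let $\alpha,\beta$ have types $b,c$. Pair \eqref{eq:cav1} with $(I-t^2T_{bc})^{-1}\rho_{\alpha\beta}$. Since $T_{bc}$ is the second moment matrix of $u^\alpha\otimes u^\beta$ under $\bE$,
\begin{equation}\label{eq:rho}
\av{|\rho_{\alpha\beta}|^2}=\phi\,B_{bc}(t)+o(\cM),\qquad B_{bc}(t)=\Tr\big[T_{bc}(I-t^2T_{bc})^{-1}\big].
\end{equation}

The sum over $\gamma$ in \eqref{eq:cav2} does not depend on $\beta$. It therefore cancels when we subtract the equation for $*$ from the equation for $\beta$. Pairing the difference with $(I-t\mathsf S)^{-1}(\chi_{\alpha\beta}\mp\chi_{\alpha*})$ gives
\begin{equation}\label{eq:chi}
\av{|\chi_{\alpha\beta}-\chi_{\alpha*}|^2}=O(1)+o(\cM),\qquad\av{|\chi_{\alpha\beta}|^2}-\av{|\chi_{\alpha*}|^2}=o(\cM).
\end{equation}
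In the second identity the $\bE$-term vanishes, because it changes sign when $x^\beta$ and $x^*$ are exchanged.

We next bound $\cM$, taking all $s_b=0$. Use \eqref{eq:cav2} with $\cR=\{\alpha\}$ and $\beta=*$, and pair it with $\chi_{\alpha*}$. If $\alpha'$ is a new replica of type $b$, this gives
\[
(1-\|\mathsf S\|)\,\E\langle|\chi_{\alpha*}|^2\rangle\le C+C\,\E\big\langle|\chi_{\alpha*}|\,|\chi_{\alpha*}-\chi_{\alpha\alpha'}|\big\rangle+o(\cM).
\]
By Young's inequality and \eqref{eq:chi}, $\E\langle|\chi_{\alpha*}|^2\rangle\le C+o(\cM)$. Together with \eqref{eq:rho} and \eqref{eq:chi}, this yields $\cM\le C+o(\cM)$. Hence $\cM$ is bounded, and every error $o(\cM)$ above is $o(1)$.

Now return to general $s_b$. We have
\[
\partial_tH_Y(X,\sqrt t\,U)=\frac{\langle W,UU^T\rangle}{2\sqrt N}+\frac{|U^TX^*|^2-|U^TX|^2-t|U^TU|^2}{2N}.
\]
The covariance of the first term with the Hamiltonian of $(X',U')$ is $(|U^TX'|^2+t|U^TU'|^2)/(2N)$. Gaussian integration by parts therefore removes the self-overlaps and gives
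\[
\phi'(t)=\frac12\sum_b\ii s_b\Big(\av{|\chi_{\alpha*}|^2-|\chi_{\alpha\alpha'}|^2-t|\rho_{\alpha\alpha'}|^2}+\sum_c\ii s_c\av{|\chi_{\alpha\beta}|^2+t|\rho_{\alpha\beta}|^2}\Big).
\]
Here $\alpha,\alpha',\beta$ are distinct replicas of types $b,b,c$. By \eqref{eq:chi} and $\sum s_c=0$, all the $\chi$-terms cancel up to $o(1)$. By \eqref{eq:rho},
\[
\phi'(t)=-\frac t2\Big(\ii\sum_bs_bB_{bb}(t)+\sum_{b,c}s_bs_cB_{bc}(t)\Big)\phi(t)+o(1).
\]
All the $\cZ_b(0)$ coincide, so $\phi(0)=1$. Also $\int_0^1tB_{bc}(t)\,\dd t=\Gamma_{bc}$. Hence
\[
\phi(1)\to\exp\Big(-\frac\ii2\sum_bs_b\Gamma_{bb}-\frac12\sum_{b,c}s_bs_c\Gamma_{bc}\Big).
\]
Since $\Gamma_{0c}=0$ and the $s_b$ with $b\ne0$ are arbitrary, the theorem follows. \qed

\section{Proof of Theorem \ref{thm:CLT}}\label{app:CLT}

\emph{Step 1: the noise is independent of the weights.}
We use Gaussian conditioning as in \cite{Bol,SER}. We may assume that the queries are orthonormal. Let $P_j$ project onto the first $j$ of them. Given $Z$, the seed and the first $j$ answers, $P_j^\perp WP_j^\perp$ is a GOE matrix on the range of $P_j^\perp$. This follows by induction. The next query is a known unit vector in that range, the GOE is orthogonally invariant, and its first row is independent of the complementary minor. Consequently
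\[
\wt Y=\frac1{\sqrt N}\wt Z\wt Z^T+\wt W,\qquad\wt Z=P^\perp Z,
\]
where $\wt W$ is a GOE matrix independent of $\cH$. Both $\wt Z$ and $\hat h$ are $\cH$-measurable.

\emph{Step 2: the projection removes only the posterior mean.}
Let $M$ have rows $(m(g_0\hat h_i),0)$. We claim that
\begin{equation}\label{eq:PZ}
\E|PZ-M|^2=o(N).
\end{equation}
Given $Y$ and the seed, $PZ/\sqrt N$ lies in a bounded ball of a space of dimension $o(N)$. Partition this ball into $e^{o(N)}$ cells of diameter at most $\eps$. Let $Z'$ be a posterior sample conditioned to fall in the same cell as $Z$, and let $\bar Z$ be its conditional mean.

By Step 2 of the proof of Proposition \ref{prop:overlap}, two independent posterior samples have inner product above $N(\Tr q+\eps)$ with probability at most $e^{-cN}$. Treat separately the cells of posterior mass below and above $e^{-cN/2}$. This gives
\[
\p\big(\langle Z,Z'\rangle>N(\Tr q+\eps)\big)\le e^{o(N)}e^{-cN/2}+e^{cN/2}e^{-cN}\to0 .
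\]
Hence $\E|\bar Z|^2=\E\langle Z,Z'\rangle\le N(\Tr q+\eps+o(1))$. Since $|PZ-P\bar Z|\le\eps\sqrt N$ and $\eps$ is arbitrary, $\E|PZ|^2\le N(\Tr q+o(1))$.

As $m(g_0h)=g_0m(h)$, we have $PM=M$. By Definition \ref{def:field} and Lemma \ref{lem:structure}, both $\langle M,PZ\rangle/N=\langle M,Z\rangle/N$ and $|M|^2/N$ tend to $\Tr q$. Expanding the square proves \eqref{eq:PZ}.

\emph{Step 3: expansion of the cycles.}
Condition on $\cH$. In \eqref{eq:cycles}, assign to each edge of the cycle either its signal part or its noise part. The weights are bounded. The entries of $\wt Z\wt Z^T/N$ are bounded in absolute value by $a_ia_j$, where $a_i=|\wt z_i|/\sqrt N$ and $\sum a_i^2\le C$.

Consider first the term with signal on every edge. It is a Lipschitz function of $\wt Z/\sqrt N$ on bounded sets. By \eqref{eq:PZ} we may replace $\wt Z$ by $Z-M$. Its rows $y_i$ are bounded, so tuples with repeated indices contribute $O(1/N)$. Up to $o(1)$, the term therefore equals
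\[
\Tr\Big[\Big(\frac1N\sum_iV_b(\hat h_i)\otimes y_iy_i^T\Big)^\ell\Big]
=\Tr\Big[\Big(\E\big[V_b(h)\otimes\big(\Sigma(g_0h)\oplus V_a(g_0h)\big)\big]\Big)^\ell\Big]+o(1),
\]
where $g_0$ is held fixed in the expectation. Since $\Sigma(g_0h)=g_0\Sigma(h)g_0^T$, this is the centering in the theorem.

Next consider a term with noise on $e$ edges, $1\le e<\ell$. These edges form $p\ge1$ disjoint paths with $e-p$ interior vertices in total. Sum over the indices outside the paths. Each product of noise entries then has a coefficient at most $CN^{-e/2}\prod a_i$ in absolute value, where the product is over the endpoints of the paths. Distinct products are orthogonal, and each occurs a bounded number of times. The second moment of the term is thus at most $CN^{-e}N^{e-p}\to0$.

Finally, the term with noise on every edge, including the correction at $\ell=2$, lies in the $\ell$-th Wiener chaos of $\wt W$. Terms of different lengths are orthogonal. The weights are invariant under rotation and reversal of the cycle, so the covariance for $b,c$ at length $\ell$ is
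\[
2\ell\,\Tr\Big[\Big(\frac1N\sum_iV_b(\hat h_i)\otimes V_c(\hat h_i)\Big)^\ell\Big]+o(1)\to2\ell\Tr T_{bc}^\ell .
\]
For $\ell=1,2$ this uses $\Var\wt W_{ii}=\Var\wt W_{ij}^2=2$, where $i\neq j$.

It remains to prove asymptotic normality, which for unweighted cycles goes back to \cite{ALR}. By \cite{NP,PT}, elements of fixed Wiener chaoses with converging covariances are jointly asymptotically Gaussian if each one is, and the latter holds if all nontrivial contractions of its kernel tend to zero. For $\ell\le2$ the term is a sum of independent variables that satisfy Lyapunov's condition. For $\ell\ge3$, the squared norm of a contraction is at most $CN^{-2\ell}$ times a number of quadruples of $\ell$-cycles. In each quadruple, every cycle shares a nonempty proper subset of its edges with a second cycle and the remaining edges with a third. Every vertex then lies on at least two of the four cycles, and some vertex lies on at least three. So there are at most $2\ell-1$ vertices, and the squared norm is $O(1/N)$. \qed

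\end{document}
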